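\documentclass[11pt,twoside]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\newcommand{\DD}{{\rm d}}
\newcommand{\I}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\nb}{\bar{\nu}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{How far into the tail of a queue can one see?\\ Optimal relative errors for overflow probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $p(w)=\PP(Y>w)$, where $Y$ is the stationary workload of an M/G/1 queue, from the input in a time window of length $T$. Nothing is assumed about the queue except stability. We determine the locally minimax \emph{relative} error up to absolute constants, for every job-size distribution, load, window length and range of levels $[0,w]$. It is attained by an exactly unbiased, transform-based estimator without tuning parameters. From this we derive a dichotomy. If $e^{\gamma w}p(w)$ is slowly varying for some $\gamma>0$, then all overflow probabilities down to $T^{-A}$ can be estimated with vanishing relative error, for every $A$. For every other queue this fails for every $A>1$, whatever the estimator. The dichotomy persists if only the total input per time slot is recorded. The results apply equally to ruin probabilities in the Cram\'er--Lundberg model.
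\end{abstract}

\section{Introduction}

Suppose that the input of an M/G/1 queue is recorded for $T$ time units, and that we wish to estimate the probability $p(w)$ that the stationary workload exceeds $w$. The probabilities that appear in service level agreements are small, so the meaningful criterion is the relative error, and the levels of interest may never have been reached during the measurements.

Den Boer and Mandjes \cite{BM} insert the empirical Laplace transform of the input into the Pollaczek--Khinchine formula. For a fixed queue and a fixed level they bound the absolute error by $Cn^{-1/2}\log(n+1)$, where $n$ is the number of time slots. In their Remark 3 they assert that such an estimator also gives accurate values for rare-event probabilities, at levels that the observed input does not produce. Their bound cannot confirm this, since its constant grows with $w$ while $p(w)$ decreases. This raises two questions. How long must one measure to estimate $p$ up to level $w$ with a given relative error? And for which queues is extrapolation beyond the data possible?

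Our main contribution is an answer to the first question that holds for all stable queues at once. Let $\nu(\DD x)$ be the arrival rate of jobs with size in $\DD x$, and let $g_z(x)$ be the derivative of $\log p(z)$ with respect to the arrival rate of jobs of size $x$; a formula is given in \eqref{eq:g}. Put
\begin{equation}\label{eq:xi}
\|g\|_T:=\inf_{g=g_1+g_2}\Big\{T^{-1/2}\|g_1\|_{L^2(\nu)}+\|g_2\|_{L^1(\nu)}\Big\},\qquad \xi_T(w):=\sup_{0\le z\le w}\|g_z\|_T .
\end{equation}
The first term accounts for fluctuations in the numbers of jobs that are seen, and the second for jobs that are too rare to be seen. We construct an unbiased estimator whose expected relative error is at most $22\,\xi_T(w)$ at each level in $[0,w]$ (Theorem \ref{thm:upper}). No estimator can guarantee less than $\min\{\xi_T(w),1\}/36$, even on a small neighbourhood of the true queue (Theorem \ref{thm:lower}). The constants are absolute. Hence light tails, heavy tails, heavy traffic and the transitions between them (cf.\ \cite{OBG}) are covered by one statement, as are distributions for which no asymptotics of $p$ are available.

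The second question then has an all-or-nothing answer (Theorem \ref{thm:dich}). If the workload tail is exponential up to a slowly varying factor, then probabilities as small as any power of $1/T$ can be estimated. If it is not, then no power beyond the first is within reach. We also compute the exact range of estimable levels under Cram\'er's condition and in heavy traffic (Theorem \ref{thm:rates}). For the M/M/1 queue this range undergoes a phase transition at load $1/2$.

These upper bounds use the individual job sizes, whereas the lower bounds hold for any measurement of the input. In Theorem \ref{thm:slots} we return to the slot totals of \cite{BM}, and show that a plug-in estimator achieves the positive half of the dichotomy once its inversion contour is moved into the left half-plane.

\vspace{2mm}
{\it Literature.} A first group of papers treats nonparametric estimation of waiting-time distributions and ruin probabilities for a fixed model. Frees \cite{Frees} uses sample reuse, Pitts \cite{Pitts} proves functional limit theorems for plug-in estimators, and Zhang and Yang \cite{ZY} apply Fourier inversion to low-frequency data. The method of \cite{BM} was recently applied to workload observations by Jacobovic and Kobzantsev \cite{JK}. The idea of replacing the terms of the Pollaczek--Khinchine series by U-statistics is due to Croux and Veraverbeke \cite{CV}. Our estimator is a version of it that uses the Poisson sample size to estimate the whole series without bias.

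A second group concerns high levels. Glynn and Torres \cite{GT} show that the empirical overflow frequency requires a window that grows exponentially with the level. Zeevi and Glynn \cite{ZG} estimate logarithmic tail asymptotics from extreme values. When the exponential moment of twice the Lundberg exponent is finite, that exponent can be estimated at rate $T^{-1/2}$; see Grandell \cite{Grandell}, Cs\"org\H{o} and Teugels \cite{CT}, and Pitts {\it et al.} \cite{PGE}. Together with the Cram\'er--Lundberg approximation this gives relative consistency for $w\to\infty$ with $w=o(\sqrt T)$, so that particular range is not new. We know of no earlier bound on the relative error without tail assumptions, and of no matching lower bound for general queues.

A third group addresses the limits of extrapolation. Mossel and Ohannessian \cite{MO} prove that the mass beyond the sample maximum cannot be learned in relative error for all distributions. Closest in spirit is the work of Huang, Lam and Liu \cite{HLL} on large deviations of i.i.d.\ sums. They prove that truncating the input distribution does far more damage for regularly varying than for light tails, and translate this heuristically into data requirements. For the queue, we obtain the data requirement itself and the exact boundary between the two types of behaviour.

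\vspace{2mm}
{\it Organization.} Section \ref{sec:est} defines the estimator, and Section \ref{sec:main} proves the upper and lower bounds. Section \ref{sec:appl} contains the dichotomy, the explicit rates and the result for slot totals. Auxiliary lemmas are collected in Section \ref{sec:aux}, and Section \ref{sec:disc} concludes.

\vspace{2mm}
{\it Notation.} Jobs arrive at rate $\lambda>0$, their sizes are distributed as $B>0$, and the server works at unit speed. We write $\nu:=\lambda\,\PP(B\in\cdot)$, and call $\nu$ \emph{stable} if $\rho:=\lambda\E[B]<1$. For a measure $q$ on $[0,\infty)$, $\bar q(y):=q((y,\infty))$ is its tail and $\tilde q$ its Laplace transform. The function $p(z)=\PP(Y>z)$ is defined on all of $\R$, so that $p(z)=1$ for $z<0$. We write $a\wedge b$ for the minimum. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

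\section{Unbiased transform-based estimator}\label{sec:est}

By the Pollaczek--Khinchine formula, $Y$ is distributed as the final position of a terminating renewal process whose steps have the defective density $\nb$. Thus $\PP(Y\in\DD u)=(1-\rho)U(\DD u)$, where $U:=\sum_{k\ge0}\nb^{*k}$ includes a unit mass at zero. Stopping the renewal process when it crosses $z\ge0$ gives
\begin{equation}\label{eq:PK}
p(z)=\sum_{k\ge1}\int_{D_k(z)}\prod_{j=1}^k\nb(y_j)\,\DD y,\qquad D_k(z):=\{y\in(0,\infty)^k: S_{k-1}\le z<S_k\},
\end{equation}
where $S_k:=y_1+\dots+y_k$. On $[0,\infty)$ the function $p$ is positive, continuous and strictly decreasing. Restarting the process after it has crossed $s$ shows that $p(s+t)\ge p(s)p(t)$.

Let $B_1,\dots,B_M$ be the sizes of the jobs that arrive in $[0,T]$. They form a Poisson process with intensity $T\nu$. We define
\begin{equation}\label{eq:est}
\hat p_T(z):=\sum_{k\ge1}T^{-k}\sum_{i_1,\dots,i_k\ {\rm distinct}}\ \int_{D_k(z)}\prod_{j=1}^k\one_{\{B_{i_j}>y_j\}}\,\DD y .
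\end{equation}
The multivariate Mecke formula \cite[Chapter 4]{LP} states that, for measurable $F\ge0$,
\begin{equation}\label{eq:mecke}
\E\Big[\sum_{i_1,\dots,i_k\ {\rm distinct}}F(B_{i_1},\dots,B_{i_k})\Big]=T^k\int F\,\DD\nu^{\otimes k}.
\end{equation}
Hence $\E[\hat p_T(z)]=p(z)$ for all $z\ge0$ and $T>0$.

The estimator has an explicit Laplace transform. Put $h_i(s):=(1-e^{-sB_i})/(sT)$. Integrating \eqref{eq:est} term by term and using $k!=\int_0^\infty t^ke^{-t}\DD t$, we obtain
\[
\int_0^\infty e^{-sz}\hat p_T(z)\,\DD z=\frac1s\sum_{i=1}^M\Big(\frac{B_i}{T}-h_i(s)\Big)\int_0^\infty e^{-t}\prod_{j\ne i}\big(1+t\,h_j(s)\big)\,\DD t .
\]
If the product is replaced by $\exp(t\sum_jh_j(s))$, this becomes the transform of the usual plug-in estimator.

Our analysis uses the law $\Q_z$ of the path $(y_1,\dots,y_K)$ by which level $z$ is crossed. It has density $\prod_j\nb(y_j)/p(z)$ on $\bigcup_kD_k(z)$, and we write $\E_z$ for its expectation. Since $\Q_z(K=k)\le\rho^k/p(z)$, all moments of $K$ are finite. Three properties follow directly from \eqref{eq:PK}.
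\begin{itemize}
\item[(P1)] On $\{K>k\}$ the vector $(y_1,\dots,y_k)$ has the symmetric density $\one_{\{S_k\le z\}}p(z-S_k)\prod_{j\le k}\nb(y_j)/p(z)$. Given this vector, the remaining steps have law $\Q_{z-S_k}$.
\item[(P2)] Given $K=n+1$, the steps $y_1,\dots,y_n$ are exchangeable.
\item[(P3)] For measurable $F\ge0$ we have $\E_z[\sum_{j\le K}F(y_j)]=\int_0^\infty F(y)\,\nb(y)\,g_z'(y)\,\DD y$, where
\begin{equation}\label{eq:g}
g_z(x):=\int_0^xg_z'(y)\,\DD y,\qquad g_z'(y):=\frac1{p(z)}\int_{[0,z]}p(z-u-y)\,U(\DD u).
\end{equation}
\end{itemize}
We take \eqref{eq:g} as the definition of the function $g_z$ in \eqref{eq:xi}. It is increasing and convex, and
\begin{equation}\label{eq:crude}
0<g_z(x)\le \frac{x}{(1-\rho)p(w)}\qquad(x>0,\ 0\le z\le w).
\end{equation}
In particular $0<\xi_T(w)<\infty$. Note also that $\|\cdot\|_T$ is a norm, and that it is monotone both in $|g|$ and in $\nu$.

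\section{Main result: optimal relative error}\label{sec:main}

The largest observed job has a size of about
\[
b:=\inf\{y\ge0: T\nb(y)\le1\}.
\]
For an increasing function $g$ we put
\[
\sigma(g):=\Big(\frac1T\int g(x\wedge b)^2\,\nu(\DD x)\Big)^{1/2},\qquad \beta(g):=\int\big(g(x)-g(x\wedge b)\big)\,\nu(\DD x).
\]
Lemma \ref{lem:norm} shows that $\|g\|_T\le\sigma(g)+\beta(g)\le2\|g\|_T$, so the infimum in \eqref{eq:xi} is essentially attained by cutting at $b$.

\begin{theorem}\label{thm:upper}
For every stable $\nu$, every $T>0$ and all $0\le z\le w$,
\[
\E\Big[\,\Big|\frac{\hat p_T(z)}{p(z)}-1\Big|\,\Big]\le\min\{22\,\xi_T(w),\,2\}.
\]
\end{theorem}

\begin{proof}
The bound $2$ holds because $\hat p_T(z)$ is nonnegative and unbiased. The other bound is proved in three steps. Step 1 applies a second-moment estimate to each path separately. Step 2 shows that the resulting variances are small on average. Step 3 combines the two.

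Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(T\nu)$, and write $\xi:=\xi_T(w)$. For $y$ with $\nb(y)>0$ put $e_y(x):=\one_{\{x>y\}}/(T\nb(y))$. With a path $(y_1,\dots,y_K)$ we associate the nonnegative functions
\[
v_j:=e_{y_j}\one_{\{y_j<b\}},\qquad a_k:=v_1+\dots+v_k,\qquad a:=a_K,
\]
and the number $V:=\|a\|^2$. Since $\|e_y\|^2=1/(T\nb(y))$, we have $\|v_j\|\le1$, so that $\E_z[V]\le\E_z[K^2]<\infty$. By (P3), the function $\mu_z:=\E_z[a]$ equals $g_z(\cdot\wedge b)/T$. Using (P3) again, together with Lemma \ref{lem:norm},
\begin{equation}\label{eq:means}
\|\mu_z\|=\sigma(g_z),\qquad \E_z\Big[\sum_j\|v_j\|^2\Big]=\frac{g_z(b)}T\le\sigma(g_z),\qquad \E_z\Big[\sum_j\one_{\{y_j\ge b\}}\Big]=\beta(g_z).
\end{equation}

{\bf Step 1.} Almost surely $\nb(y)>0$ for all $y<\max_iB_i$. We can therefore rewrite \eqref{eq:est} as
\[
\frac{\hat p_T(z)}{p(z)}=\E_z[W],\qquad W:=\sum_{i_1,\dots,i_K\ {\rm distinct}}\ \prod_{j=1}^Ke_{y_j}(B_{i_j}),
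\]
where $\E_z$ acts on the path only. Let $G$ be the set of paths for which all $y_j<b$ and $V\le1$, and write $I(f):=\sum_if(B_i)-T\int f\,\DD\nu$. Then
\[
\frac{\hat p_T(z)}{p(z)}-1=\E_z[(W-1)\one_{G^{\mathfrak c}}]+\E_z[(W-1-I(a))\one_G]+I(\E_z[a\one_G]).
\]
We bound the expected absolute values of the three terms.

For each fixed path, $W$ is nonnegative with mean one. The first term thus contributes at most $2\Q_z(G^{\mathfrak c})\le2\beta(g_z)+2\E_z[V\one_{\{V>1\}}]$. By Lemma \ref{lem:W} and the inequality $e^V-1-V\le V^2$ for $V\le1$, the second contributes at most $\E_z[V\one_{\{V\le1\}}]$. Since $\E[I(f)^2]=\|f\|^2$ and $0\le\E_z[a\one_G]\le\mu_z$, the third contributes at most $\sigma(g_z)$. Hence
\begin{equation}\label{eq:step1}
\E\big[|\hat p_T(z)/p(z)-1|\big]\le2\beta(g_z)+\sigma(g_z)+2\,\E_z[V].
\end{equation}

{\bf Step 2.} We must bound the mean of $\|a\|^2$, although $\xi$ only controls the norm of the mean of $a$. The symmetry of the path makes this possible. We claim that
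\begin{equation}\label{eq:step2}
\E_z[V]\le2\sigma(g_z)+16\sigma_*^2,\qquad\text{where }\sigma_*:=\sup_{0\le u\le w}\sigma(g_u).
\end{equation}
Expand $V=\sum_j\|v_j\|^2+2\sum_{k<K}\langle v_k,a-a_k\rangle$. By the second part of (P1), under the expectation we may replace $a-a_k$ by $\mu_{z-S_k}$. This is a symmetric function of $y_1,\dots,y_k$, so by the first part of (P1) we may then replace $v_k$ by $a_k/k$. With \eqref{eq:means} and the Cauchy--Schwarz inequality this gives
\begin{equation}\label{eq:V}
\E_z[V]\le\sigma(g_z)+2\sigma_*\,\E_z\Big[\sum_{k<K}\frac{\|a_k\|}k\Big].
\end{equation}
Now condition on $K=n+1$. By (P2) there are numbers $d_1,d_2$ such that $\|a_k\|^2$ has conditional mean $kd_1+k(k-1)d_2$ for $1\le k\le n$. The $v_j$ are nonnegative, so $d_2\ge0$ and $\|a_n\|^2\le V$. It follows that
\[
\E_z[\|a_k\|^2\mid K=n+1]\le\frac kn\,\E_z[\|a_n\|^2\mid K=n+1]\le\frac kn\,\E_z[V\mid K=n+1].
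\]
As $\sum_{k\le n}(kn)^{-1/2}\le2$, Jensen's inequality bounds the last expectation in \eqref{eq:V} by $2\,\E_z[V]^{1/2}$. Thus
\[
\E_z[V]\le\sigma(g_z)+4\sigma_*\E_z[V]^{1/2}\le\sigma(g_z)+\tfrac12\E_z[V]+8\sigma_*^2,
\]
which yields \eqref{eq:step2}.

{\bf Step 3.} By \eqref{eq:step1}, \eqref{eq:step2} and Lemma \ref{lem:norm}, the expected relative error is at most
\[
5\big(\sigma(g_z)+\beta(g_z)\big)+32\sigma_*^2\le10\,\xi+128\,\xi^2 .
\]
For $\xi\le1/11$ this is at most $22\,\xi$. For larger $\xi$ we have $22\,\xi>2$.
\end{proof}

A lower bound at a single $\nu$ is impossible, because an estimator may simply guess $\nu$. We therefore consider the queues obtained from $\nu$ by a thinning that is hard to detect in time $T$:
\[
\nu_f:=(1-f)\nu,\qquad f\in\mathcal F_T:=\Big\{f:\ 0\le f\le\tfrac12,\ \ T\!\int f^2\,\DD\nu\le\tfrac14\Big\}.
\]
These queues are stable. Let $p_f$ and $\E^f$ denote their tail functions and expectations. The \emph{locally minimax relative error} at $\nu$ is
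\[
R_T(w):=\inf_{\check p}\ \sup_{f\in\mathcal F_T}\ \sup_{0\le z\le w}\E^f\Big[\,\Big|\frac{\check p(z)}{p_f(z)}-1\Big|\,\Big].
\]
The infimum is over all estimators based on the arrival times and job sizes in $[0,T]$. They may be randomized, and they may depend on $\nu$.

\begin{theorem}\label{thm:lower}
For every stable $\nu$, every $T>0$ and every $w\ge0$,
\[
\tfrac1{36}\,\big(\xi_T(w)\wedge1\big)\ \le\ R_T(w)\ \le\ 44\,\big(\xi_T(w)\wedge1\big).
\]
The upper bound is achieved by $\hat p_T$.
\end{theorem}

\begin{proof}
Write $\xi:=\xi_T(w)$. We first show that the effect of a thinning is governed by its linearization, and then derive the two bounds.

{\bf Step 1.} Fix $f\in\mathcal F_T$. Put $\Delta(z):=1-p_f(z)/p(z)$ and $\alpha(z):=\int fg_z\,\DD\nu$, and let $\Delta_*$ and $\alpha_*$ be their suprema over $[0,w]$. We have $\nb_f=(1-r)\nb$, where $r(y):=\nb(y)^{-1}\int_{(y,\infty)}f\,\DD\nu$. By (P3), $\E_z[\sum_kr(y_k)]=\alpha(z)$, and by \eqref{eq:PK},
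\[
\Delta(z)=\E_z\Big[1-\prod_j(1-r(y_j))\Big]=\E_z\Big[\sum_kr(y_k)\prod_{j>k}(1-r(y_j))\Big].
\]
By (P1), given $y_1,\dots,y_k$ the last product has mean $1-\Delta(z-S_k)$, which lies in $[1-\Delta_*,1]$; here $\Delta=0$ on $(-\infty,0)$. Thus $(1-\Delta_*)\alpha(z)\le\Delta(z)\le\alpha(z)$, and taking suprema gives
\begin{equation}\label{eq:lin}
\frac{\alpha_*}{1+\alpha_*}\le\Delta_*\le\alpha_* .
\end{equation}

{\bf Step 2.} For the lower bound we use Le Cam's two-point method. By Lemma \ref{lem:norm} there is an $f\in\mathcal F_T$ with $\alpha_*>\xi/5$. By \eqref{eq:lin} there is then a $z\le w$ with $\Delta(z)>\xi/(5+\xi)\ge2\varepsilon$, where $\varepsilon:=(\xi\wedge1)/12$. No number has relative error below $\varepsilon$ for both $p(z)$ and $p_f(z)$.

The $\chi^2$-divergence of the Poisson input under $\nu_f$ from that under $\nu$ is $\exp(T\int f^2\DD\nu)-1$. The total variation distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}<\frac13$. Hence every estimator has, under one of the two queues, a relative error of at least $\varepsilon$ with probability at least $\frac13$. This gives $R_T(w)\ge\varepsilon/3$.

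{\bf Step 3.} For the upper bound we may assume $\xi\le1$. For each $f\in\mathcal F_T$, Lemma \ref{lem:norm} and \eqref{eq:lin} give $\Delta_*\le\alpha_*\le\xi/2$, so that $p_f\ge p/2$ on $[0,w]$. Thinning decreases both $p$ and $U$. The function \eqref{eq:g} of the queue $\nu_f$ is thus at most $2g_z$, and its value of $\xi_T(w)$ is at most $2\xi$. Now apply Theorem \ref{thm:upper} to $\nu_f$.
\end{proof}

\begin{remark}
Even the crude estimate \eqref{eq:crude} has a useful consequence. Inserted into Theorem \ref{thm:upper}, it gives
\[
\sup_{w\ge0}\E\big[|\hat p_T(w)-p(w)|\big]\le\frac{22}{1-\rho}\sqrt{\frac{\lambda\E[B^2]}{T}} .
\]
This is a counterpart, for observed job sizes, of \cite[Theorem 2]{BM}. It has no logarithmic factor, needs no smoothness, and is explicit in the load.
\end{remark}

\section{Applications}\label{sec:appl}

For $\gamma>0$ we write
\[
L(z):=e^{\gamma z}p(z),\qquad q(\DD y):=e^{\gamma y}\nb(y)\,\DD y,\qquad m(t):=\int_0^ty\,q(\DD y),\qquad U_\gamma(\DD u):=e^{\gamma u}U(\DD u).
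\]
If $q$ is a probability measure, then $\gamma$ is called the Lundberg exponent. In that case $U_\gamma$ is the renewal measure of $q$. Moreover $L(z)=\E[e^{-\gamma O_z}]\le1$ for $z\ge0$, where $O_z$ is the overshoot over $z$ of the random walk with step law $q$. In this notation \eqref{eq:g} reads
\begin{equation}\label{eq:gtilt}
g_z'(y)=\frac{e^{\gamma y}}{L(z)}\int_{[0,z]}L(z-u-y)\,U_\gamma(\DD u).
\end{equation}
From now on, constants may depend on $\nu$ unless stated otherwise.

\subsection{Extrapolation is all or nothing}

Consider the following condition on a stable queue.
\begin{itemize}
\item[(C)] For some $\gamma>0$, the function $e^{\gamma w}p(w)$ is slowly varying as $w\to\infty$.
\end{itemize}
By Lemma \ref{lem:renewal}, (C) holds if and only if the Lundberg exponent exists and $m$ is slowly varying. This includes Cram\'er's classical case $m(\infty)<\infty$. It excludes all heavy-tailed job sizes. It also excludes the light-tailed ones that have no Lundberg exponent, and some that have one.

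\begin{theorem}\label{thm:dich}
Fix a stable $\nu$. For $A>1$ and large $T$, define $w_T(A)$ by $p(w_T(A))=T^{-A}$.
\begin{itemize}
\item[(i)] If {\rm(C)} holds, then for every $A>1$ we have $R_T(w_T(A))\to0$ and
\[
\sup_{0\le z\le w_T(A)}\E\big[|\hat p_T(z)/p(z)-1|\big]\to0\qquad(T\to\infty).
\]
\item[(ii)] If {\rm(C)} fails, then $\limsup_{T\to\infty}R_T(w_T(A))>0$ for every $A>1$.
\end{itemize}
\end{theorem}

\begin{proof}
$\rhd$ Part (i). Here $w:=w_T(A)\sim A\gamma^{-1}\log T$. Apply Lemma \ref{lem:renewal}, and cut the function $e^{\gamma x}$ at $t:=(4\gamma)^{-1}\log T$. This gives
\[
\xi_T(w)\le CwL(w)\,\|e^{\gamma\,\cdot}\|_T\le C\frac{t}{m(t)}\Big(\sqrt\lambda\,T^{-1/4}+\gamma\bar q(t)\Big)\to0 .
\]
The claim follows from Theorems \ref{thm:upper} and \ref{thm:lower}.

$\rhd$ Part (ii). By Theorem \ref{thm:lower} it suffices to assume that $\xi_T(w_T(A))\to0$ for some $A>1$, and to deduce (C). The idea is that long steps then play no role, which forces the Lundberg exponents of truncated versions of the queue to converge quickly.

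{\bf Step 1: truncation.} The function $\ell:=-\log p$ is continuous, strictly increasing, unbounded and subadditive on $[0,\infty)$. Fix $\kappa>1$ with $\kappa^2<A$. For large $t$, define $t<t^+<w$ and $T$ by
\[
\ell(t^+)=\kappa\,\ell(t),\qquad\ell(w)=\kappa^2\ell(t),\qquad T=e^{\ell(w)/A},
\]
so that $w=w_T(A)$. Since $\nb(t)\le\int_{t-1}^t\nb(y)\,\DD y\le p(t-1)\le p(t)/p(1)$, we have $T\nb(t)\to0$. Hence $b\le t$ for large $t$. By Lemma \ref{lem:norm},
\begin{equation}\label{eq:star}
\int_t^\infty\nb(y)\,g_z'(y)\,\DD y\le\beta(g_z)\le\eta\qquad(0\le z\le w),
\end{equation}
where $\eta:=2\xi_T(w)\to0$ as $t\to\infty$.

Let $\theta=\gamma_t>0$ be such that $q_t(\DD y):=e^{\theta y}\nb(y)\one_{\{y\le t\}}\DD y$ is a probability measure, and let $m_t$ be its mean. Note that $\gamma_t$ is nonincreasing in $t$. Let $(S_k)$ now be a random walk with step law $q_t$, let $\tau(z)$ be its first passage time above $z$, and let $H(z):=\E[\tau(z)]$ be its renewal function. The contribution to \eqref{eq:PK} of the paths without steps longer than $t$ is
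\[
p^{(t)}(z)=\E\big[e^{-\theta S_{\tau(z)}}\big]\in\big[e^{-\theta(z+t)},\,e^{-\theta z}\big].
\]
By (P3) and \eqref{eq:star}, $p^{(t)}\le p\le2p^{(t)}$ on $[0,w]$ once $\eta\le\frac12$. Consequently, for large $t$,
\begin{equation}\label{eq:theta}
\tfrac12\ell(t)\le\theta t\le2\ell(t),\qquad\theta w\le2\ell(w).
\end{equation}

{\bf Step 2: comparison of renewal functions.} Put $h:=(w-t^+)/2$. We show that $H(w)\le CH(h)$. Subadditivity gives $2\ell(h)\ge\ell(w)-\ell(t^+)=(1-1/\kappa)\ell(w)$. Therefore $\ell(h)\to\infty$, and $\theta w\le C\ell(h)$ by \eqref{eq:theta}.

Cut the walk into consecutive blocks, each of which ends as soon as it has advanced by more than $h$. The blocks are i.i.d.\ and contain $H(h)$ steps on average. By Markov's inequality applied to $e^{-\theta S}$, the position after $k$ blocks is at most $w$ with probability at most $e^{\theta w}p^{(t)}(h)^k$. Hence
\[
H(w)\le H(h)\sum_{k\ge0}\min\{1,e^{\theta w-k\ell(h)}\}\le CH(h).
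\]

{\bf Step 3: the tilted mass between $t$ and $t^+$.} We show that
\begin{equation}\label{eq:eps}
\varepsilon_t:=\int_t^{t^+}e^{\theta y}\nb(y)\,\DD y\le C\eta\,\frac{m_t}{t^+}.
\end{equation}
Multiply \eqref{eq:star} by $\theta e^{\theta z}p(z)$ and integrate over $z\in[0,w]$.

The function $e^{\theta z}p^{(t)}(z)$ is the convolution of the renewal measure of $q_t$ with the function $s\mapsto e^{\theta s}\int_s^t\nb(y)\,\DD y$ on $[0,t]$, whose integral is at most $1/\theta$. As $p\le2p^{(t)}$, the integrated right-hand side is at most $2\eta H(w)$.

On the left we insert \eqref{eq:g}, and keep only $y\le t^+$, $u\le h$ and $s:=z-u-y\in[-y,h]$. These restrictions imply $u\le z\le w$. The integrated left-hand side is therefore at least
\[
\int_t^{t^+}e^{\theta y}\nb(y)\Big(\int_{[0,h]}e^{\theta u}U(\DD u)\Big)\Big(\int_{-y}^h\theta e^{\theta s}p(s)\,\DD s\Big)\DD y .
\]
The first bracket is at least $H(h)$. The second equals $\E[e^{\theta(Y\wedge h)}]-e^{-\theta y}$. Since $\theta t\to\infty$, it is eventually at least $\frac12\E[e^{\theta(Y\wedge h)}]\ge\frac12(1-\rho)H(h)$.

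Thus $\varepsilon_tH(h)^2\le C\eta H(w)$, and Step 2 gives $\varepsilon_t\le C\eta/H(w)$. Wald's identity yields $m_tH(w)\ge w\ge t^+$, and \eqref{eq:eps} follows.

{\bf Step 4: convergence of the exponents.} Put $d:=\gamma_t-\gamma_{t^+}\ge0$. The definition of $\gamma_{t^+}$ gives $1\le\int e^{-dy}q_t(\DD y)+\varepsilon_t$. By concavity of $y\mapsto1-e^{-dy}$,
\[
\varepsilon_t\ge\int(1-e^{-dy})\,q_t(\DD y)\ge(1-e^{-dt^+})\frac{m_t}{t^+}.
\]
Comparing with \eqref{eq:eps}, we find that $(\gamma_t-\gamma_{t^+})\,t^+\to0$.

Take $t_0$ large, and put $t_{i+1}:=t_i^+$ and $\gamma:=\lim_i\gamma_{t_i}\ge0$. By \eqref{eq:theta},
\begin{equation}\label{eq:geo}
t_{i+k}\ge\frac{\ell(t_{i+k})}{2\gamma_{t_{i+k}}}\ge\frac{\kappa^k\ell(t_i)}{2\gamma_{t_i}}\ge\frac{\kappa^k}4\,t_i .
\end{equation}
Summing the differences $\gamma_{t_j}-\gamma_{t_{j+1}}=o(1/t_{j+1})$ over $j\ge i$ therefore gives $(\gamma_{t_i}-\gamma)t_i\to0$. Since $\gamma_{t_i}t_i\to\infty$, we must have $\gamma>0$.

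Define $q$ and $m$ with this $\gamma$. On $[0,t_i]$ the density of $q$ is $1-o(1)$ times that of $q_{t_i}$, uniformly. Hence $q$ is a probability measure and $m(t_i)\sim m_{t_i}$. By \eqref{eq:eps},
\[
m(t_{i+1})-m(t_i)\le t_{i+1}\varepsilon_{t_i}=o(m(t_i)).
\]
By \eqref{eq:geo}, an interval $[t,2t]$ contains a bounded number of the $t_i$. So $m(2t)/m(t)\to1$, and the monotone function $m$ is slowly varying. Lemma \ref{lem:renewal} now gives (C).
\end{proof}

\subsection{Light tails and heavy traffic}

In Cram\'er's case the estimable levels can be identified exactly.

\begin{theorem}\label{thm:rates}
{\rm(i)} Suppose that the Lundberg exponent $\gamma$ exists and that $m(\infty)<\infty$. Let $w_T\to\infty$. Then $R_T(w_T)\to0$ if and only if $w_T\,\|e^{\gamma\,\cdot}-1\|_T\to0$.

{\rm(ii)} Fix the law of $B$. Suppose that at some load $\rho_0\in(0,1)$ the Lundberg exponent $\gamma_0$ exists and $\E[e^{2\gamma_0B}]<\infty$. Then
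\[
R_T(w)\asymp\frac{1+w}{\sqrt T}\wedge1,
\]
uniformly in $\rho\in[\rho_0,1)$, $w\ge0$ and $T\ge1/\lambda$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lower} we only need to evaluate $\xi_T$.

$\rhd$ Part (i). Lemma \ref{lem:renewal} gives $\xi_T(w)\le Cw\|e^{\gamma\,\cdot}-1\|_T$ for $w\ge1$. It also shows that $L$ is bounded away from zero on $[0,\infty)$. Since $U_\gamma([0,w/2])\ge cw$, formula \eqref{eq:gtilt} yields $g_w(x)\ge cw(e^{\gamma(x\wedge(w/2))}-1)$. The triangle inequality then gives
\[
w\,\|e^{\gamma\,\cdot}-1\|_T\le C\xi_T(w)+\gamma w\,\bar q(w/2).
\]
The last term vanishes as $w\to\infty$, because $q$ has a finite mean.

$\rhd$ Part (ii). Here constants depend only on $\rho_0$ and the law of $B$. For $\rho\ge\rho_0$ the Lundberg exponent exists and satisfies $\gamma\le\gamma_0$. The mean of $q$ is therefore bounded below, and its second moment is bounded above. By Lorden's inequality \cite{Lorden}, $\E[O_z]\le\int y^2\DD q/\int y\,\DD q\le C$. Jensen's inequality and Wald's identity now give $c\le L(z)\le1$ and $U_\gamma([0,z])\asymp1+z$ for $z\ge0$. From \eqref{eq:gtilt} and $g_z'(y)\ge g_z'(0)$ we obtain
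\[
c(1+z)\,x\le g_z(x)\le C(1+z)\,e^{\gamma_0x}.
\]
Finally, $(\lambda T)^{-1/2}\|g\|_{L^1(\nu)}\le\|g\|_T\le T^{-1/2}\|g\|_{L^2(\nu)}$ when $\lambda T\ge1$. Hence $\xi_T(w)\asymp(1+w)/\sqrt T$.
\end{proof}

\begin{remark}
In the setting of (ii), $1-\rho=\int(e^{\gamma y}-1)\nb(y)\,\DD y\asymp\gamma$. To estimate all overflow probabilities down to a small value $p$ with a small relative error $\varepsilon$, a window of length
\[
T\asymp\frac{\log^2(1/p)}{\varepsilon^2(1-\rho)^2}
\]
is thus both necessary and sufficient.
\end{remark}

\begin{remark}
Let the job sizes be exponential with mean one, a fact that the statistician does not know. Then $\gamma=1-\rho$ and $b=\log(\rho T)$. By Lemma \ref{lem:norm}, $\|e^{\gamma\,\cdot}-1\|_T$ is of order $T^{-1/2}$, $(\log T/T)^{1/2}$ or $T^{-\rho}$, according as $\rho$ is above, equal to or below $\frac12$. The estimable levels are therefore exactly
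\[
w=o(\sqrt T)\ \text{ if }\rho>\tfrac12,\qquad w=o\big(\sqrt{T/\log T}\big)\ \text{ if }\rho=\tfrac12,\qquad w=o(T^{\rho})\ \text{ if }\rho<\tfrac12 .
\]
The lowest load in the simulations of \cite{BM} happens to be the critical one.
\end{remark}

\subsection{Observing only the input per time slot}

Now fix $\delta>0$, and suppose as in \cite{BM} that we only observe the amounts of work $X_1,\dots,X_n$ that arrive in $n$ consecutive slots of length $\delta$. All lower bounds above remain valid with $T=n\delta$. We show that under (C) the extrapolation of Theorem \ref{thm:dich}(i) is still possible.

Let $\tilde X(s):=\E[e^{-sX_1}]$ and $\tilde X_n(s):=n^{-1}\sum_ie^{-sX_i}$, and put
\[
\varphi(s):=s-\int(1-e^{-sx})\,\nu(\DD x),\qquad\varphi_n(s):=s+\delta^{-1}{\rm Log}\,\tilde X_n(s),\qquad\rho_n:=\frac1{n\delta}\sum_{i=1}^nX_i .
\]
Here ${\rm Log}$ is real on the real axis and continuous along vertical segments. Note that $\tilde X(s)=e^{\delta(\varphi(s)-s)}$. Let $\hat\gamma_n$ be the positive zero of the convex function $\theta\mapsto\varphi_n(-\theta)$. If $w$ is the highest level of interest, we define
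\begin{equation}\label{eq:slot}
\check p_n(z):=\frac{1-\rho_n}{2\pi}\int_{-\log n}^{\log n}e^{sz}\Big(\frac1s-\frac1{\varphi_n(s)}\Big)\DD y,\qquad s=-\hat\gamma_n+\frac1w+\I y,
\end{equation}
and we put $\check p_n:=0$ if an ingredient is undefined. This is a truncated Bromwich integral of the plug-in transform, as in \cite{BM}. The essential change is that the contour passes just to the right of the estimated pole, instead of through the right half-plane.

\begin{theorem}\label{thm:slots}
Assume {\rm(C)}, and let $w=w_n\to\infty$. Suppose that either {\rm(a)} $w=O(\log n)$, or {\rm(b)} $\E[B^2e^{2\gamma B}]<\infty$ and $w=o(\sqrt n)$. Then
\[
\sup_{0\le z\le w}\Big|\frac{\check p_n(z)}{p(z)}-1\Big|\to0\quad\text{in probability.}
\]
\end{theorem}

Case (a) covers all probabilities down to $n^{-A}$, for any $A$. By Theorem \ref{thm:rates}(ii), the range in (b) cannot be enlarged, even if the job sizes are observed.

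\begin{proof}
Let $\Sigma:=\{s:-\gamma\le\Re(s)\le0\}$ and $\epsilon_n:=\sup_{s\in\Sigma}|\tilde X_n(s)-\tilde X(s)|\,|1-s|^{-3/4}$. In both cases, Lemmas \ref{lem:renewal} and \ref{lem:emp} imply that
\begin{equation}\label{eq:three}
\epsilon_n\,wL(w)\to0,\qquad\epsilon_n(\log n)^{3/4}\to0,\qquad L(w)\log n\to\infty,
\end{equation}
the first two in probability. All statements about random quantities below hold with probability tending to one.

On $\Sigma$ we have $|\varphi(s)-s|\le C$, so $|\tilde X|$ is bounded away from zero there. By the second limit in \eqref{eq:three}, $\tilde X_n/\tilde X$ is uniformly close to one on the part of $\Sigma$ where $|\Im(s)|\le\log n$. On this rectangle,
\begin{equation}\label{eq:phi}
|\varphi_n(s)-\varphi(s)|\le C\epsilon_n|1-s|^{3/4}.
\end{equation}

$\rhd$ Location of the contour. Put $\theta_1:=\gamma-1/(2w)$. Since $\varphi(s)=s(1-\tilde q(s+\gamma))$, for $-\theta_1\le\Re(s)\le-\gamma/2$ we have
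\[
|\varphi(s)|\ge|s|\big(1-\tilde q(1/(2w))\big)\ge|s|\,\frac{m(w)}{4w}\ge\frac{c|s|}{wL(w)} .
\]
By \eqref{eq:three} and \eqref{eq:phi}, $|\varphi_n-\varphi|\le|\varphi|/2$ at all such points of the rectangle. In particular $\varphi_n(-\theta_1)\le-c/(wL(w))$, whereas $|\varphi_n(-\gamma)|\le C\epsilon_n$. By convexity,
\[
\varphi_n(-\gamma-1/(2w))\ge2\varphi_n(-\gamma)-\varphi_n(-\theta_1)>0 .
\]
So $\hat\gamma_n$ exists and is within $1/(2w)$ of $\gamma$. The contour in \eqref{eq:slot} thus lies on a line $\Re(s)=-\theta$ with $1/(2w)\le\gamma-\theta\le3/(2w)$.

$\rhd$ Inversion. On this line $\int_\R e^{-sz}p(z)\,\DD z=-(1-\rho)/\varphi(s)$, by the Pollaczek--Khinchine formula. The continuous function $p-(1-\rho)\one_{(-\infty,0)}$ therefore has the two-sided transform $(1-\rho)(1/s-1/\varphi(s))$, which is $O(y^{-2})$ as $|y|\to\infty$. Hence, for $z\ge0$,
\[
p(z)=\frac{1-\rho}{2\pi}\int_\R e^{sz}\Big(\frac1s-\frac1{\varphi(s)}\Big)\DD y .
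\]
By Plancherel's theorem and Karamata's theorem,
\[
\int_\R\frac{\DD y}{|\varphi(s)|^2}=\frac{2\pi}{(1-\rho)^2}\int_\R e^{2\theta z}p(z)^2\,\DD z\le C+C\int_0^\infty e^{-z/w}L(z)^2\,\DD z\le CwL(w)^2 .
\]
Since $|\varphi(s)|\ge|y|-C$, the same bound holds with an extra factor $|1-s|^{3/4}$ in the first integral. On the contour, $|1/\varphi_n-1/\varphi|\le2|\varphi_n-\varphi|/|\varphi|^2$. Using \eqref{eq:phi} there, and the bound $O(y^{-2})$ for $|y|>\log n$, we obtain
\[
\Big|\frac{1-\rho}{1-\rho_n}\,\check p_n(z)-p(z)\Big|\le Ce^{-\theta z}\Big(\epsilon_n\,wL(w)^2+\frac1{\log n}\Big).
\]
For $0\le z\le w$ we have $e^{\theta z}p(z)\ge e^{-3/2}L(z)\ge cL(w)$, because $L$ is asymptotic to a nonincreasing function. The theorem now follows from \eqref{eq:three} and $\rho_n\to\rho$.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

The first lemma is a form of Holmstedt's formula \cite{Holmstedt} for the $K$-functional of $L^1$ and $L^2$.

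\begin{lemma}\label{lem:norm}
Let $g\in L^1(\nu)$ be nondecreasing on $[0,\infty)$, with $g(0)=0$. Then $g(b)\le T\sigma(g)$, and
\[
\|g\|_T\le\sigma(g)+\beta(g)\le4\sup_{f\in\mathcal F_T}\int fg\,\DD\nu\le2\|g\|_T .
\]
\end{lemma}

\begin{proof}
The first claim is trivial if $b=0$. If $b>0$, then $T\nu([b,\infty))\ge1$, so that $\sigma(g)^2\ge g(b)^2/T^2$.

The first inequality in the display follows by taking $g_1=g(\cdot\wedge b)$ in \eqref{eq:xi}. For the second, let
\[
f(x):=\frac14\Big(\frac{g(x\wedge b)}{T\sigma(g)}+\one_{\{x>b\}}\Big),
\]
omitting the first term if $\sigma(g)=0$. Each of the two terms is at most one, both pointwise and in $L^2(T\nu)$. Hence $f\in\mathcal F_T$, and $4\int fg\,\DD\nu\ge\sigma(g)+\beta(g)$. For the third, if $f\in\mathcal F_T$ and $g=g_1+g_2$, then $\int fg\,\DD\nu\le\frac12T^{-1/2}\|g_1\|_{L^2(\nu)}+\frac12\|g_2\|_{L^1(\nu)}$.
\end{proof}

\begin{lemma}\label{lem:W}
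Fix $y_1,\dots,y_K\in(0,b)$, and let $W$, $a$, $V$ and $I$ be as in the proof of Theorem \ref{thm:upper}. Then $\E[(W-1-I(a))^2]\le e^V-1-V$.
\end{lemma}

\begin{proof}
We use \eqref{eq:mecke} and $T\int e_y\,\DD\nu=1$, which already give $\E[W]=1$. In $W^2$, the coincidences between the two index tuples form a partial matching $\pi$ of two copies of $\{1,\dots,K\}$. Hence
\[
\E[W^2]=\sum_\pi\prod_{(j,k)\in\pi}\langle e_{y_j},e_{y_k}\rangle\le\prod_{j,k=1}^K\big(1+\langle e_{y_j},e_{y_k}\rangle\big)\le e^V .
\]
In $W\sum_ia(B_i)$, the index $i$ either equals one of the $i_j$ or differs from all of them. This gives $\E[W\,I(a)]=\sum_j\langle e_{y_j},a\rangle=V$. Since $\E[I(a)]=0$ and $\E[I(a)^2]=V$, the claim follows by expanding the square.
\end{proof}

We need two published results on a probability measure $q$ on $[0,\infty)$ with truncated mean $m$.
\begin{itemize}
\item[(K)] If one of the functions $m(t)$, $\int_0^t\bar q(y)\,\DD y$ and $t(1-\tilde q(1/t))$ is slowly varying, then all three are asymptotically equivalent, and consequently $t\bar q(t)=o(m(t))$ \cite[Corollary 8.1.7]{BGT}.
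\item[(U)] If in addition $q$ is non-arithmetic, then $m(t)\sum_{k\ge0}q^{*k}([t,t+h))\to h$ as $t\to\infty$, for every $h>0$. This is Uchiyama's extension \cite{Uchiyama} of Blackwell's theorem.
\end{itemize}

\begin{lemma}\label{lem:renewal}
Let $\gamma>0$, and use the notation of Section \ref{sec:appl}. Then $L$ is slowly varying if and only if $q$ is a probability measure and $m$ is slowly varying. In that case $L(t)\sim(1-\rho)/(\gamma m(t))$, $\bar q(t)=o(m(t)/t)$, and
\[
g_z'(y)\le C\,wL(w)\,e^{\gamma y}\qquad(y\ge0,\ w\ge1,\ 0\le z\le w).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:PK}, on $[0,\infty)$ we have $L=U_\gamma*\zeta$, where $\zeta(t):=e^{\gamma t}\int_t^\infty\nb(y)\,\DD y$ has integral $(\tilde q(0)-\rho)/\gamma$. Thus
\[
\int_0^\infty e^{-sz}L(z)\,\DD z=\sum_{k\ge0}\tilde q(s)^k\int_0^\infty e^{-st}\zeta(t)\,\DD t .
\]
Suppose that $L$ is slowly varying. The left side is finite for all $s>0$, so $\tilde q(0)\le1$. By Karamata's theorem it is asymptotic to $L(1/s)/s$, which tends to infinity as $s\downarrow0$. Hence $\tilde q(0)=1$ and $t(1-\tilde q(1/t))\sim(1-\rho)/(\gamma L(t))$. By (K), $m$ is slowly varying.

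Conversely, suppose that $q$ is a probability measure and $m$ is slowly varying. Since $\sup_{[j,j+1]}\zeta\le e^{2\gamma}\int_{j-1}^j\zeta$ for $j\ge1$, the function $\zeta$ is directly Riemann integrable. By (U), $m(z)U_\gamma([u,u+1))$ is bounded for $z/2\le u\le z$. The usual step-function proof of the key renewal theorem then gives
\[
m(z)\int_{[z/2,z]}\zeta(z-u)\,U_\gamma(\DD u)\to\frac{1-\rho}\gamma .
\]
The integral over $[0,z/2)$ is at most $C\int_{z/2-2}^\infty\zeta\le C\bar q(z/2-2)$, which is $o(m(z)/z)=o(1/m(z))$ by (K). This proves the asymptotics of $L$, and with it the equivalence.

For the last claim, let $j\ge0$ be an integer, $u\in[j,j+1)$ and $v\in[j+1,j+2)$. Monotonicity of $p$ gives $L(z-u-y)\le e^{2\gamma}L(z-v-y)$, and (U) gives $U_\gamma([j,j+1))\le CL(v)$. By the Cauchy--Schwarz inequality and Karamata's theorem, the integral in \eqref{eq:gtilt} is thus at most
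\[
C\int_0^{z+2}L(z-v-y)L(v)\,\DD v\le C\int_{-\infty}^{z+2}L(v)^2\,\DD v\le C(1+z)L(z)^2 .
\]
Finally $(1+z)L(z)\le CwL(w)$, because the left side is locally bounded and regularly varying with index one.
\end{proof}

\begin{lemma}\label{lem:emp}
Assume {\rm(C)}, and let $\epsilon_n$ be as in the proof of Theorem \ref{thm:slots}. Then $\E[\epsilon_n]=o(m(\log n)/\log n)$. If $\E[B^2e^{2\gamma B}]<\infty$, then $\E[\epsilon_n]=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Write $X:=X_1$. For $t\in(0,\infty]$ put $M_t:=\E[(1+X^2)e^{2\gamma X}\one_{\{X\le t\}}]$. We first show that, if $M_t<\infty$,
\begin{equation}\label{eq:emp}
\E[\epsilon_n]\le C\sqrt{M_t/n}+2\,\E[e^{\gamma X}\one_{\{X>t\}}].
\end{equation}
Let $D(s)$ be the centred sample mean of $e^{-sX_i}\one_{\{X_i\le t\}}$. The supremum over $\Sigma$ of $|\tilde X_n-\tilde X-D|$ has mean at most the last term of \eqref{eq:emp}. By the maximum principle, the supremum of $|D(s)(1-s)^{-3/4}|$ over $\Sigma$ equals that over the two boundary lines. On a unit segment $J$ of such a line, $\sup_J|D|^2\le2\int_J(|D|^2+|D'|^2)$, and the right side has mean at most $2M_t/n$. The weights $\sup_J|1-s|^{-3/2}$ are summable over the segments, which proves \eqref{eq:emp}.

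If $\E[B^2e^{2\gamma B}]<\infty$, then the compound Poisson variable $X$ has $M_\infty<\infty$, and we take $t=\infty$.

In general, the probability measure $e^{\gamma(x-\delta)}\PP(X\in\DD x)$ has Laplace transform $\exp(\delta\varphi(u-\gamma)-\delta u)$. By (K), one minus this transform is asymptotic to $\delta u(1+\gamma m(1/u))$ as $u\downarrow0$. Applying (K) to this measure gives $\E[e^{\gamma X}\one_{\{X>t\}}]=o(m(t)/t)$. Now take $t=(4\gamma)^{-1}\log n$, for which the first term in \eqref{eq:emp} is $O(n^{-1/4}\log n)$.
\end{proof}

\section{Discussion, concluding remarks}\label{sec:disc}

The overflow probability depends on the input in a strongly nonlinear way. Nevertheless, the difficulty of estimating it is determined, up to absolute constants and for every sample size, by its first derivative. Two features of the M/G/1 queue are responsible: the terms of the Pollaczek--Khinchine series are positive, and the steps of the underlying renewal process are exchangeable.

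The assertion in \cite{BM} that transform-based estimators can see far beyond the observed workload is correct under (C), and only under (C). When (C) fails, the obstacle is a lack of information in the data. Extrapolation methods for such queues, for instance those of extreme value theory, have to rely on tail assumptions that exclude the thinned queues $\nu_f$.

The quantity $\xi_T(w)$ depends on the unknown $\nu$, so Theorem \ref{thm:upper} does not by itself provide a confidence interval. A one-sided statement is always available: by unbiasedness and Markov's inequality, $p(w)\ge\alpha\,\hat p_T(w)$ with probability at least $1-\alpha$.

Two questions remain open. For slot totals we have established the dichotomy and the range $o(\sqrt n)$, but not a formula for the optimal error of every queue. We also do not know whether Theorems \ref{thm:upper} and \ref{thm:lower} extend to the GI/GI/1 queue, whose ladder-height distribution is no longer linear in the input distribution.

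\end{document}
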